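\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{An order barrier for penalized schemes for Riesz space fractional diffusion equations in smooth uniformly convex domains, attained for equal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume penalization turns a Riesz space fractional diffusion equation in a convex domain into a Toeplitz-plus-diagonal system on a box. We study how accurate such a scheme can be. Let the domain be smooth and uniformly convex, of dimension at least two, and let $\alpha\in(1,2)$ be the largest fractional order. For every fixed symmetric difference formula with mildly decaying weights and every diagonal matrix, the maximum error on the box is at least $ch^{1+\alpha/2}$ for one of three fixed problems, whose sources have any prescribed finite smoothness. If the diagonal vanishes in the domain, as in the scheme of Huang and Sun, the error is at least $ch^{\alpha/2}$ for every penalty parameter. For monotone formulas and nonnegative exterior penalties, both bounds hold for the error in the domain alone. When the fractional orders are equal, an explicit diagonal attains the barrier. Its error is $\mO(h^{1+\alpha/2})$ for steady problems with $C^2$ sources, and $\mO(\Delta t+h^{1+\alpha/2})$ for semilinear problems whose solutions are regular in time.
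\end{abstract}

\section{Introduction}
We are concerned with the Riesz space fractional diffusion equation
\begin{equation}\label{pde}
\partial_tu+Lu=f(u,x,t)\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ outside }\Omega,\qquad u(\cdot,0)=u_0 .
\end{equation}
Here $\Omega\subset\IR^d$, $d\ge2$, and $L=\sum_{i=1}^d\kappa_iL_i$ with $\kappa_i>0$. The operator $L_i=-\partial^{\alpha_i}/\partial|x_i|^{\alpha_i}$, $1<\alpha_i<2$, is given by
\[
L_iu(x)=(-\partial_i^2)^{\alpha_i/2}u(x)=C_{\alpha_i}\,{\rm p.v.}\!\int_\IR\frac{u(x)-u(x+te_i)}{|t|^{1+\alpha_i}}\,dt,\qquad C_a=\frac{\Gamma(1+a)}{\pi}\sin\frac{\pi a}2 .
\]
The domain is bounded, smooth and uniformly convex, which means that $\Omega=\{\rho>0\}$ for some $\rho\in C^\infty(\IR^d)$ with negative definite Hessian. In $\Omega$ the function $\rho$ is comparable to the distance to the boundary. We number the axes so that $\alpha_1$ is the largest order, and write
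\[
\alpha=\alpha_1,\qquad s=\alpha/2\in(1/2,1).
\]

Difference approximations of $L$ lose their multilevel Toeplitz structure on a curved domain. Volume penalization \cite{ABF} restores it: one solves on a box containing $\Omega$ and adds the term $u/\eta$ outside $\Omega$. Jia and Wang \cite{JW} brought this device to fractional equations, and preconditioners for the resulting Toeplitz-plus-diagonal matrices were developed in \cite{DSW,HS,MSS}. Huang and Sun \cite{HS} used the shifted Gr\"unwald formula and proved first order convergence to the solution of the penalized equation, assuming that this solution is smooth. They named a higher order for penalized schemes as a goal for further work.

However, the test solution in \cite{HS} vanishes quadratically on the boundary, whereas smooth sources typically produce the behaviour $\rho^s$. For the fractional Laplacian, this singularity is known to hold several particular schemes on uniform grids to the order $s$; see \cite{HO,HW}. Graded grids \cite{HW} are one remedy, but they give up the Toeplitz structure. In one dimension, Hao and Cao \cite{HC} removed singular terms by extrapolation, and Baeumer, Kov\'acs and Parry \cite{BKP} fitted a one-sided formula to the singular function. For the classical Laplacian, a change of the diagonal alone gives second order on curved domains \cite{GFCK}, and shifted masks reduce the penalization error \cite{HVB}. These results do not say what can be achieved for \eqref{pde} when both the formula and the diagonal are free.

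In this paper, we prove two results in the maximum norm.
\begin{itemize}
\item For arbitrary orders $\alpha_i$, no fixed symmetric formula with mildly decaying weights and no diagonal matrix give an order above $1+\alpha/2$. In particular, second order is impossible. A diagonal that vanishes in $\Omega$ gives at most the order $\alpha/2$ (Theorem \ref{lower}). In general the error is measured on the box. For monotone formulas with a nonnegative exterior penalty it may be measured in $\Omega$ only. Thus no choice of $\eta$ makes the scheme of \cite{HS} a first order approximation of \eqref{pde} for general regular sources.
\item For equal orders, fractional centered differences with an explicit diagonal have the order $1+\alpha/2$ (Theorem \ref{upper}). For steady problems we assume only that the source is $C^2$. For \eqref{pde} we also assume that the solution is regular in time.
\end{itemize}
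The diagonal makes the scheme exact on $\rho_+^s$. Fitting a scheme to a singular function is an old idea; see \cite{Lu,BKP}. To show that one fitted function suffices here, we need $u/\rho^s$ to be Lipschitz continuous. The theory of stable operators \cite{RS} gives only $C^{s-\epsilon}$, so we prove the required estimate, using the blow-up method of \cite{RS,RS2}. The lower bound comes from the fact that a curved boundary cuts the grid at a dense set of offsets.

Section \ref{sec:fd} describes the schemes, and Section \ref{sec:low} proves the lower bounds. Section \ref{sec:reg} contains the regularity estimates, from which stability and convergence are derived in Section \ref{sec:conv}. Section \ref{sec:impl} discusses the linear systems, and Section \ref{sec:end} concludes.

\section{Finite difference discretization}\label{sec:fd}
Let $\mR\supset\Omega$ be a box and let $\mR_h$ consist of its points in a translate of $h\IZ^d$. Mesh sizes in a fixed ratio reduce to this case by rescaling the axes. Put $\Omega_h=\mR_h\cap\Omega$ and $E_h=\mR_h\setminus\Omega$. Extending grid functions by zero, we define the multilevel Toeplitz matrix $L_h$ by
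\[
L_hU(x)=\sum_{i=1}^d\kappa_ih^{-\alpha_i}\sum_{j\in\IZ}\omega^{(i)}_jU(x+jhe_i),\qquad x\in\mR_h .
\]
The formula is called \emph{admissible} if the weights are real and independent of $h$ and, for each $i$,
\[
\omega^{(i)}_j=\omega^{(i)}_{-j},\qquad \sum_j(1+|j|)^s|\omega_j^{(i)}|<\infty,\qquad \omega_j^{(i)}\ne0\ \text{ for some }j\ne0 .
\]
It is called \emph{monotone} if in addition $-\omega^{(i)}_j\simeq|j|^{-1-\alpha_i}$ for $j\neq0$, $\sum_j\omega_j^{(i)}=0$, and $L_hw=Lw+\mO(h)$ uniformly for each $w\in C_c^\infty(\Omega)$. Here $\simeq$ means that the ratio lies between positive constants.

Let $D$ be a real diagonal matrix, $\Delta t=T/n_t$ and $t_k=k\Delta t$. The penalized scheme is
\begin{equation}\label{scheme}
\bigl(I+\Delta t(L_h+D)\bigr)U^k=U^{k-1}+\Delta t\,1_\Omega f(U^{k-1},x,t_{k-1}),\qquad U^0=u_0,
\end{equation}
where $u_0=0$ on $E_h$. Its counterpart for the steady problem $Lu=f(x)$ is
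\begin{equation}\label{steady}
(L_h+D)U=1_\Omega f .
\end{equation}
The scheme of \cite{HS} is \eqref{scheme} with the shifted Gr\"unwald formula, which is monotone, and with $D=0$ on $\Omega_h$ and $D=1/\eta$ on $E_h$.

For equal orders we use the fractional centered formula \cite{CD}. It has the symbol $|2\sin(\theta/2)|^{2s}$, it is monotone, and its weights are
\begin{equation}\label{weights}
\omega_j=-C_\alpha\frac{\Gamma(|j|-s)}{\Gamma(|j|+1+s)}=-C_\alpha|j|^{-1-2s}\bigl(1+\mO(j^{-2})\bigr),\qquad j\ne0 .
\end{equation}
With $\phi=\rho_+^s$, the \emph{fitted scheme} combines this formula with
\begin{equation}\label{fitted}
D=\frac{L\phi-L_h\phi}{\phi}\ \text{ on }\Omega_h,\qquad D=\frac1\eta\ \text{ on }E_h,\qquad 0<\eta\le h^{1+\alpha}.
\end{equation}
Throughout, $c$ and $C$ denote positive constants independent of $h$, $\Delta t$ and $\eta$. In arguments that do not involve time, $t$ is a coordinate along a line.

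\section{Lower bounds}\label{sec:low}
In this section the orders $\alpha_i$ are arbitrary. Every direction is normal to $\partial\Omega$ somewhere, so we can fix $z\in\partial\Omega$ such that $\nu=\nabla\rho(z)$ has positive components and $\nu_i/\nu_1$ is irrational for $i\ge2$. Let $V$ be a small open cube centered at $z$. Then $\partial_i\rho>0$ on $\bar V$, and every coordinate line meeting $\bar V$ enters $\Omega$ transversally. Moreover, each such line has a segment of fixed length in a fixed compact set $\Omega_0\subset\Omega$. Choose
\[
0\le\chi\in C_c^\infty(V),\quad \chi(z)=1,\qquad\quad 0\le u_3\in C_c^\infty(\Omega),\quad u_3=1\text{ on }\Omega_0 .
\]

We need two more test solutions. Let $\mE_\theta$ be the span of the functions $p\rho^\gamma(\log\rho)^m$ on $\Omega$, extended by zero, with $p\in C_c^\infty(V)$, $\gamma\ge\theta$ and $m=0,1,\dots$. Let $\delta$ be the smallest of $1$ and the nonzero numbers $\alpha-\alpha_i$.

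\begin{lemma}\label{tests}
For every $N\ge1$ there are $u_1\in\chi\rho_+^s+\mE_{s+\delta}$ and $u_2\in\chi\rho_+^{1+s}+\mE_{1+s+\delta}$ with $Lu_1,Lu_2\in C^N(\bar\Omega)$. Moreover, $u_1\ge-C\rho_+^{\theta}$ for some $\theta>\alpha$.
\end{lemma}
\begin{proof}
For $t>0$ and $0<{\rm Re}\,\gamma<a$ we have the classical formula
\[
(-\partial_t^2)^{a/2}t_+^\gamma=c_a(\gamma)t^{\gamma-a},\qquad c_a(\gamma)=\pi^{-1}\Gamma(1+\gamma)\Gamma(a-\gamma)\sin\pi(a/2-\gamma).
\]
Let $\chi_1\in C_c^\infty(\IR)$ equal $1$ on $[-R,R]$, where $R>2\,{\rm diam}\,\Omega$. For $0<t<R/2$ it follows that
\[
(-\partial_t^2)^{a/2}(\chi_1t_+^\gamma)=c_a(\gamma)t^{\gamma-a}+C_a\int_R^\infty(1-\chi_1(\tau))\tau^\gamma(\tau-t)^{-1-a}\,d\tau .
\]
Expansion in powers of $t/\tau$ continues the integral meromorphically in $\gamma$, with values in $C^\infty[0,R/2]$. The left side is holomorphic for ${\rm Re}\,\gamma>0$, so the identity persists there.

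Fix $i$ and denote the other coordinates by $y$. On the lines in direction $e_i$ that meet $V$, let $t$ be the coordinate measured from the point of entry into $\Omega$. Then $\rho/t$ is smooth and positive on $V$, and equals $\partial_i\rho$ at $t=0$. For $p\in C_c^\infty(V)$, Taylor's formula gives
\[
p\rho_+^\gamma=\chi_1(t)\sum_{l<N+3}p_l(y,\gamma)t_+^{\gamma+l}+\text{(a function in }C_c^{N+2}).
\]
Apply the preceding identity to each term, and multiply the singular parts by a cutoff in $C_c^\infty(V)$ that equals $1$ near ${\rm supp}\,p$. What the cutoff removes is smooth on $\bar\Omega$. We obtain in $\Omega$
\begin{equation}\label{expand}
L_i(p\rho_+^\gamma)=c_{\alpha_i}(\gamma)(\partial_i\rho)^{\alpha_i}p\,\rho^{\gamma-\alpha_i}+q_i\,\rho^{\gamma+1-\alpha_i}+R_i,
\end{equation}
where $q_i\in C_c^\infty(V)$ and $R_i\in C^N(\bar\Omega)$ are meromorphic in $\gamma$.

Let $\gamma_0$ be $s$ or $1+s$, so that $c_\alpha(\gamma_0)=0$. Dividing \eqref{expand} by $\gamma-\gamma_0$ and taking residues gives $L(\chi\rho_+^{\gamma_0})\in\mE_{\gamma_0+\delta-\alpha}+C^N(\bar\Omega)$. To remove a term $g=p\rho^{\gamma_1-\alpha}(\log\rho)^m$ with $\gamma_1>0$, put $b=\sum_{\alpha_i=\alpha}\kappa_i(\partial_i\rho)^\alpha$ and
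\[
w=\mathop{\rm Res}_{\gamma=\gamma_1}\frac{m!\,(p/b)\,\rho_+^\gamma}{(\gamma-\gamma_1)^{m+1}c_\alpha(\gamma)}\in\mE_{\gamma_1}.
\]
By \eqref{expand}, $Lw-g\in\mE_{\gamma_1+\delta-\alpha}+C^N(\bar\Omega)$. Each round of such subtractions raises the smallest remaining exponent by at least $\delta$. After finitely many rounds it exceeds $N$, and we have $u_1$ and $u_2$.

A term of $u_1$ that descends from some $q_i$ has exponent at least $1+s$. All other terms carry the factor $\chi$, and their sum is $\chi\rho^s(1+o(1))$ as $\rho\to0$. Hence $u_1\ge-C\rho_+^\theta$ for any $\theta\in(\alpha,1+s)$.
\end{proof}

Each $u_l$, $l=1,2,3$, is a stationary solution of \eqref{pde} with source $f_l=Lu_l\in C^N(\bar\Omega)$ and initial value $u_l$. These three problems depend only on $\Omega$, $L$ and $N$.

\begin{theorem}\label{lower}
Fix $N\ge1$ and an admissible formula. Apply \eqref{scheme} or \eqref{steady}, with the same $D$, to the three problems. Let $\eps$ be the largest error over the three problems and all time levels, in one of the following settings:
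\begin{itemize}
\item[\rm(A)] $D$ is any real diagonal matrix, and the error is measured on $\mR_h$;
\item[\rm(B)] the formula is monotone, $D$ is arbitrary on $\Omega_h$ and nonnegative on $E_h$, and the error is measured on $\Omega_h$.
\end{itemize}
There are $c,h_0>0$, independent of $D$ and $\Delta t$, such that for all $h\le h_0$
\[
\eps\ge c\,h^{1+\alpha/2}.
\]
If $D=0$ on $\Omega_h$, then $\eps\ge c\,h^{\alpha/2}$.
\end{theorem}
\begin{proof}
\emph{Step 1: elimination of time and of the exterior nodes.} Let $\bar U$ be the mean of $U^1,\dots,U^{n_t}$ for the $l$th problem. Summing \eqref{scheme} gives $(L_h+D)\bar U=f_l+\mO(\eps)$ on $\Omega_h$. We claim that
\begin{equation}\label{resid}
L_hu_l+Du_l-X_l=f_l+\mO\bigl(\eps(h^{-\alpha}+|D|)\bigr)\quad\text{on }\Omega_h,
\end{equation}
where
\begin{equation}\label{dom}
X_3\ge0,\qquad -CX_3\le X_1\le Ch^{-s}X_3,\qquad |X_2|\le CX_3 .
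\end{equation}
In setting (A) this holds with $X_l=0$.

In setting (B), let $B=-(L_h)_{E\Omega}\ge0$ and $M_E=I+\Delta t(L_h+D)_{EE}$, where the subscripts denote blocks. Then $M_EU_E^k=U_E^{k-1}+\Delta tBU_\Omega^k$ and $U_E^0=0$. We have $M_E^{-1}\ge0$ and $M_E\mathbf 1\ge\mathbf 1+\Delta tB\mathbf 1$. Hence changing the interior values by at most $\eps$ changes the exterior values by at most $\eps$. It follows that $\bar U_E=HBu_l+\mO(\eps)$ with a nonnegative matrix $H$ independent of $l$. For \eqref{steady} take $\bar U=U$ and $H=((L_h+D)_{EE})^{-1}$. This proves \eqref{resid} with $X_l=B^\top HBu_l$.

Let $x\in E_h$. If no coordinate line through $x$ meets $V$, then $Bu_1(x)=Bu_2(x)=0$. Otherwise $Bu_3(x)\ge c$, by the choice of $\Omega_0$. Since $\rho_+(x+jhe_i)\le C|j|h$ and $\Omega$ is bounded, we have $B\rho^s\le Ch^{-s}$, and $B\rho^\theta\le C$ for $\theta>\alpha$. So the inequalities \eqref{dom} hold with $Bu_l$ in place of $X_l$. They are preserved by the nonnegative matrix $B^\top H$.

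\emph{Step 2: the boundary profile.} Suppose that one of the bounds fails along a sequence $h\to0$. Let $z_h$ be a lattice point nearest to $z$, and pass to a subsequence on which $\rho(z_h)/h\to\xi_0$. The set $\Xi=(\xi_0+\nu\cdot\IZ^d)\cap(0,\infty)$ is dense in $(0,\infty)$. For $\xi=\xi_0+\nu\cdot n\in\Xi$, the point $x_h=z_h+hn$ lies in $\Omega_h$ for small $h$, and $\rho(x_h)/h\to\xi$. Since $|u_1(x_h+jhe_i)|\le Ch^s(1+|j|)^s$, dominated convergence gives
\begin{equation}\label{Lambda}
h^sL_hu_1(x_h)\to\Lambda(\xi):=\sum_{i:\,\alpha_i=\alpha}\kappa_i\sum_j\omega_j^{(i)}(\xi+j\nu_i)_+^s .
\end{equation}
The function $\Lambda$ is continuous. Choose $j_0\ge1$ with $\omega^{(1)}_{j_0}\ne0$. By irrationality, the only term that is singular at $\xi=j_0\nu_1$ has $(i,j)=(1,-j_0)$. The other terms sum to a Lipschitz function near this point. Therefore $\Lambda$ is not locally Lipschitz on $(0,\infty)$.

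\emph{Step 3: the case $D=0$ on $\Omega_h$ and $\eps=o(h^s)$.} In setting (A), \eqref{resid} with $l=1$ gives $\Lambda=0$ on $\Xi$, contradicting Step 2. In setting (B), \eqref{resid} with $l=3$ gives $X_3(x_h)=o(h^{-s})$. Then \eqref{resid} with $l=1$ and $X_1\ge-CX_3$ give $\Lambda\ge0$ on $\Xi$. This is impossible, because $\Lambda(0)<0$ for a monotone formula.

\emph{Step 4: the case $\eps=o(h^{1+s})$.} Put $d_h=h^\alpha|D(x_h)|$. Since $u_1(x_h)\simeq h^s$ and $u_3(x_h)=0$, \eqref{resid} with $l=1$ and $l=3$ gives
\[
d_h\le C\bigl(1+X_3(x_h)\bigr),\qquad X_3(x_h)\le Ch+o(h^{1-s})(1+d_h).
\]
The second inequality is trivial in setting (A). Thus $d_h=\mO(1)$ and $X_3(x_h)=o(h^{1-s})$. By \eqref{dom}, the equations with $l=1$ and $l=2$ now give, in turn,
\[
h^\alpha D(x_h)\to-\xi^{-s}\Lambda(\xi),\qquad h^{s-1}\bigl(L_hu_2(x_h)-f_2(z)\bigr)\to\xi\Lambda(\xi).
\]
Let $x_h'$ correspond to another $\xi'\in\Xi$. As $|\nabla u_2|\le C\rho_+^s$, we have
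\[
|u_2(x_h+jhe_i)-u_2(x'_h+jhe_i)|\le Ch^{1+s}(1+|j|)^s .
\]
Dominated convergence therefore yields
\[
\xi\Lambda(\xi)-\xi'\Lambda(\xi')=\lim h^{s-1}\bigl(L_hu_2(x_h)-L_hu_2(x_h')\bigr)=(1+s)\int_{\xi'}^{\xi}\Lambda .
\]
By density, the two outer expressions agree for all $\xi,\xi'>0$. Hence $\Lambda\in C^1(0,\infty)$, contradicting Step 2.
\end{proof}

\begin{remark}
In setting (A), local averaging of the source does not help. Since $f_3(z)<0$, we may add a multiple of $u_3$ to $u_2$ so that $f_2(z)=0$. The proof then applies to every load whose value at $x$ is bounded by $C\max\{|f(x')|:x'\in\bar\Omega,\ |x'-x|\le Ch\}$.
\end{remark}

\section{Regularity of the solution}\label{sec:reg}
From now on all orders equal $\alpha=2s$. Equations are understood weakly, $B_R$ is the ball of radius $R$ about the origin, and $Q_R=(-R,R)^d$. We use the following known facts.

\begin{lemma}[{See \cite[Theorems 1.1, 1.2 and 4.1]{RS} and \cite[Section 2.6]{FR}}]\label{known}\
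\begin{itemize}
\item[\rm(a)] If $\theta>0$ and $\theta,\theta+2s\notin\IZ$, then $\|w\|_{C^{\theta+2s}(B_{1/2})}\le C(\|w\|_{C^\theta(\IR^d)}+\|Lw\|_{C^\theta(B_1)})$.
\item[\rm(b)] The solution of $Lu=g$ in $\Omega$, $u=0$ outside $\Omega$, satisfies $\|u\|_{C^s(\IR^d)}\le C\|g\|_\infty$. If $\Omega'=(\Omega-z)/r$ with $z\in\partial\Omega$ and $r\le1$, and $w\in H^s(\IR^d)$ vanishes outside $\Omega'$, then $\|w\|_{C^s(B_{1/2})}\le C(\|w\|_\infty+\|Lw\|_{L^\infty(\Omega'\cap B_1)})$, uniformly in $z$ and $r$.
\item[\rm(c)] If $Lw=0$ in $\{x\cdot e>0\}$, $w=0$ in $\{x\cdot e\le0\}$, and $|w|\le C(1+|x|)^\mu$ with $\mu<2s$, then $w$ is a multiple of $(x\cdot e)_+^s$.
\end{itemize}
\end{lemma}

\subsection{Auxiliary lemmas}
The first lemma depends on uniform convexity. In general smooth domains $L\phi$ can be unbounded \cite[Proposition 6.2]{RS}.

\begin{lemma}\label{smooth}
If $p\in C^\infty(\IR^d)$, then $L(p\phi)\in C^\infty(\bar\Omega)$.
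\end{lemma}
\begin{proof}
For functions $q$ on $[-1,1]$ let $Sq=(-\partial_\tau^2)^s[(1-\tau^2)_+^sq]$. The Gegenbauer polynomials $C_j^{(s+1/2)}$ are eigenfunctions of $S$ with eigenvalues $\Gamma(2s+j+1)/j!$; see \cite{ABBM}. So $S$ is continuous on $C^\infty[-1,1]$ and preserves the degree and parity of polynomials.

It suffices to treat $L_1$. Write $x=(x_1,y)$. Near each chord $\bar\Omega\cap\{y=y_0\}$ we have $\rho=(m(y)-\xi^2)E(x)$, where $\xi=x_1-a(y)$, the functions $m,a,E$ are smooth, and $E>0$. This follows by division if the chord has two endpoints, and by the Malgrange preparation theorem if it is a point. Thus $p\phi=(m-\xi^2)_+^sq(\xi,y)$ with $q$ smooth, and by scaling
\[
L_1(p\phi)=S\bigl[q(\sqrt m\,\cdot,y)\bigr](\xi/\sqrt m),\qquad \xi^2<m .
\]
For $q=\xi^j$ this is a polynomial in $(\xi,m)$. For $q=\xi^{2N}\tilde q$ with $\tilde q$ smooth, it is $m^N$ times a smooth function of $(\xi/\sqrt m,\sqrt m,y)$. Its derivatives in $(\xi,m,y)$ up to order $N$ are then bounded. Taylor's formula in $\xi$ completes the proof.
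\end{proof}

Since $1/2<s<1$, we can fix exponents with
\[
1-s<\sigma<\min\{s,2-2s\},\qquad \beta=2s+\sigma,\qquad \beta+2s\notin\IZ,\qquad 1+s-\sigma<\mu<2s .
\]
Then $1+s<\beta<2$. Let $\zeta_0\in C_c^\infty(-3,3)$ equal $1$ on $[-2,2]$, and put $\zeta(x)=\prod_i\zeta_0(x_i)$. For $x=(x_1,y)\in Q_r$,
\begin{equation}\label{cut}
L\bigl(\zeta(\cdot/r)w\bigr)=Lw+\sum_i\kappa_iG_i,\qquad G_1(x)=\int w(t,y)K\,dt,\qquad K=C_\alpha\frac{1-\zeta_0(t/r)}{|x_1-t|^{1+2s}},
\end{equation}
and the other $G_i$ are defined in the same way.

\begin{lemma}\label{tail}
Let $w$ have compact support, $|w(0)|\le1$, and $[w]_{C^\sigma(Q_R)}\le R^\mu$ for $R\ge1$. Let $W\subset Q_1$ be open and contain a ball of radius $c$. If $[Lw]_{C^\sigma(W)}\le1$, then $\|L(\zeta w)\|_{C^\sigma(W)}\le C$.
\end{lemma}
\begin{proof}
Use \eqref{cut} with $r=1$. The $C^\sigma$ seminorm of $G_1$ in $y$ is at most $C\int_2^\infty t^{\mu-1-2s}dt$, and $|\partial_1G_1|\le C\int_2^\infty t^{\mu+\sigma-2-2s}dt$. Both integrals converge, so $[L(\zeta w)]_{C^\sigma(W)}\le C$. For a bump function $\psi$ of integral one supported in the ball, $\int\psi L(\zeta w)=\int\zeta wL\psi=\mO(1)$. This bounds the maximum norm as well.
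\end{proof}

\begin{lemma}\label{liou}
Let $w=0$ in $\{x\cdot e\le0\}$ and $[w]_{C^\sigma(Q_R)}\le CR^\mu$ for $R\ge1$. Suppose that $L(w(\cdot+k)-w)=0$ in $\{x\cdot e>0\}$ whenever $k\cdot e\ge0$. Then $w=P(x)(x\cdot e)_+^s$ with $P$ affine.
\end{lemma}
\begin{proof}
For $k\perp e$, Lemma \ref{known}(c) gives $w(\cdot+k)-w=c(k)(x\cdot e)_+^s$, where $c(k)$ is additive and continuous. Hence $w=(a\cdot x)(x\cdot e)_+^s+W(x\cdot e)$ with $a\perp e$. The first summand satisfies the hypotheses of the lemma. Indeed, on each coordinate line its increments are either affine, or combinations of $t_+^s$, $(t+k\cdot e)_+^s$ and $\int_0^{k\cdot e}(t+\lambda)_+^sd\lambda$ with $t=x\cdot e$. Therefore $(-\partial^2)^s(W(\cdot+k)-W)=0$ on $(0,\infty)$ for all $k>0$.

We have $|W(t)|\le C(1+|t|)^{\mu+\sigma}$ and $\mu+\sigma<1+2s$. For Schwartz functions $\psi$, the function $(-\partial^2)^s\psi'$ decays like $|t|^{-2-2s}$. So $g=\partial(-\partial^2)^sW$ is a tempered distribution, and letting $k\to0$ shows that it is supported in $(-\infty,0]$. Taking Fourier transforms,
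\[
(i\xi)^{1+s}\hat W(\xi)=(-i\xi)^{-s}\hat g(\xi)\quad\text{on }\IR\setminus\{0\}.
\]
The left side extends holomorphically to the lower half-plane and the right side to the upper one, with bounds polynomial in $|\xi|$ and $1/|{\rm Im}\,\xi|$. Together they form a holomorphic function on $\mathbb C\setminus\{0\}$ with at most poles at $0$ and $\infty$, that is, a Laurent polynomial. Thus, for $t>0$, $W$ is a finite combination of the powers $t^{s+j}$, $j\in\IZ$. Continuity at $0$ and the growth bound leave only $j=0,1$.
\end{proof}

\subsection{Estimates for $u/\phi$}
For $x\in\Omega$ let $r(x)=c_0\rho(x)$, with $c_0$ so small that $\rho(x)/2\le\rho\le2\rho(x)$ on $x+Q_{8r(x)}$. Define
\[
\|g\|_{\theta,x}=\|g(x+r(x)\,\cdot)\|_{C^\theta(Q_4)},\qquad
\|g\|_*=\|g\|_{C^s(\bar\Omega)}+\sup_{x\in\Omega}\rho(x)^{-s}\|g-g(x)\|_{\beta,x}.
\]
Note that $\|g\|_*\le C\|g\|_{C^2(\bar\Omega)}$. Also, with $r=r(x)$, every derivative of $r^{-s}\phi(x+r\,\cdot)$ and of its reciprocal is bounded on $Q_4$, uniformly in $x$.

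\begin{lemma}\label{reg1}
Let $Lu=g$ in $\Omega$, $u=0$ outside $\Omega$, and $v=u/\phi$. Then
\[
|v(x)|+\rho(x)^{-1}\|v-v(x)\|_{\beta,x}\le C\|g\|_{C^s(\bar\Omega)},\qquad x\in\Omega .
\]
In particular, $v$ is Lipschitz continuous and $\|u\|_*\le C\|g\|_{C^s(\bar\Omega)}$.
\end{lemma}
\begin{proof}
Let $\|g\|_{C^s}=1$ and $R_0=2\,{\rm diam}\,\Omega$. For $z\in\partial\Omega$ and $r\le R_0$, put
\[
E(z,r)=\min_{P\text{ affine}}[u-P\phi]_{C^\sigma(z+Q_r)},
\]
and let $P_r$ be a minimizer. By Lemma \ref{known}(b), $E\le C$.

For $P=a+b\cdot(x-z)$ and $R\le R_0$ we have $[P\phi]_{C^\sigma(z+Q_R)}\simeq R^{s-\sigma}(|a|+R|b|)$. This holds because $\phi\in C^s$, $\phi(z)=0$, and $\phi\ge cR^s$ on a ball of radius $cR$ in the cube. Suppose that $E(z,R)\le\Theta R^\mu$ for $r\le R\le R_0$, where $\Theta\ge1$. Then the difference of the minimizers at radii $R$ and $R'\in[R,2R]$ has coefficients with $|a|+R|b|\le C\Theta R^{\mu+\sigma-s}$. Since $\mu+\sigma-s>1$, summation over dyadic radii gives
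\begin{equation}\label{tele}
\|P_r\|_{C^1(\bar\Omega)}\le C\Theta,\qquad [u-P_r\phi]_{C^\sigma(z+Q_R)}\le C\Theta R^\mu\quad(R\ge r).
\end{equation}
Here the seminorm no longer grows once $R\ge R_0$.

We claim that $E(z,r)\le Cr^\mu$. Otherwise, by choosing radii that nearly maximize the quotient, we find data $g_j$, points $z_j$ and radii $r_j\to0$ such that $\Theta_j=r_j^{-\mu}E_j(z_j,r_j)\to\infty$ and $E_j(z_j,R)\le2\Theta_jR^\mu$ for $r_j\le R\le R_0$. With the corresponding solutions and minimizers, put
\[
w_j=\Theta_j^{-1}r_j^{-\mu-\sigma}(u_j-P_j\phi)(z_j+r_j\,\cdot),\qquad \phi_j=r_j^{-s}\phi(z_j+r_j\,\cdot),\qquad\Omega_j=(\Omega-z_j)/r_j .
\]
By \eqref{tele} and Lemma \ref{smooth},
\[
w_j(0)=0,\qquad [w_j]_{C^\sigma(Q_R)}\le CR^\mu\quad(R\ge1),\qquad [Lw_j]_{C^s(\Omega_j)}\le Cr_j^{3s-\mu-\sigma}\to0 .
\]
Apply Lemma \ref{tail} to $R^{-\mu-\sigma}w_j(R\,\cdot)$, and then Lemma \ref{known}(b) to its product with $\zeta$. This bounds $w_j$ in $C^s$ on every compact set. Along a subsequence, $w_j\to w$ and $\phi_j\to c(x\cdot e)_+^s$ in $C^\sigma_{\rm loc}$, for some unit vector $e$. The increments of $w_j$ grow at most like $|x|^\mu$ with $\mu<2s$, so their equations pass to the limit. Lemma \ref{liou} gives $w=P(x)(x\cdot e)_+^s$. This contradicts $\min_P[w_j-P\phi_j]_{C^\sigma(Q_1)}=1$, and the claim follows.

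Now let $x\in\Omega$, and let $z$ be a nearest boundary point. In \eqref{tele}, take $\Theta=C$, let $r\to0$ along a subsequence, and drop the linear part of the limiting polynomial. We obtain a constant $a$ with $|a|\le C$ and
\[
[u-a\phi]_{C^\sigma(z+Q_R)}\le CR^{1+s-\sigma}\qquad(R>0).
\]
With $r=r(x)$, the function $\tilde w=r^{-1-s}(u-a\phi)(x+r\,\cdot)$ has $[L\tilde w]_{C^s(Q_1)}\le Cr^{2s-1}\le C$. Up to a constant factor it satisfies the hypotheses of Lemma \ref{tail} with $W=Q_1$. Lemma \ref{known}(a) gives $\|\tilde w\|_{C^\beta(B_{1/2})}\le C$, hence $\|(v-a)(x+r\,\cdot)\|_{C^\beta(B_{1/2})}\le Cr$. A covering argument finishes the proof.
\end{proof}

One consequence is used twice below. Extend $\phi\nabla v$ by zero, let $s\le\gamma\le\beta-1$, and suppose that $\bar\rho=\max\{\rho(x),\rho(x')\}>0$. If $\|g\|_{C^s}\le1$, then
\begin{equation}\label{hold}
|(\phi\nabla v)(x)-(\phi\nabla v)(x')|\le C|x-x'|^\gamma\bar\rho^{\,s-\gamma}.
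\end{equation}
For $|x-x'|\le c_0\bar\rho$ this follows from the local estimate of Lemma \ref{reg1}. Otherwise it follows from $|\phi\nabla v|\le C\bar\rho^s$.

The next estimate has an exponent above $1+3s$. In general convex domains, the exponent $1+3s-\epsilon$ was obtained in \cite{RV}.

\begin{lemma}\label{reg2}
In the notation of Lemma \ref{reg1}, $\|v-v(x)\|_{\beta+2s,x}\le C\rho(x)\|g\|_*$.
\end{lemma}
\begin{proof}
Let $\|g\|_*=1$ and move $x$ to the origin. Put $r=r(0)$, $\tilde v=v-v(0)$, $w=\phi\tilde v$ and $\gamma=\beta-1$. It suffices to show that the functions in \eqref{cut} satisfy
\begin{equation}\label{far}
\|\nabla G_i\|_{L^\infty(Q_r)}\le Cr^{-s},\qquad[\nabla G_i]_{C^\gamma(Q_r)}\le Cr^{-s-\gamma}.
\end{equation}
Indeed, for $\tilde w=r^{-1-s}w(r\,\cdot)$ we have on $Q_1$
\[
L(\zeta\tilde w)=r^{s-1}\Bigl(g-v(0)L\phi+\sum_i\kappa_iG_i\Bigr)(r\,\cdot).
\]
By \eqref{far} and $2s>1$, the gradient of this function is bounded in $C^\gamma(Q_1)$. Testing with a bump function bounds the function itself. Since $\|\zeta\tilde w\|_{C^\beta(\IR^d)}\le C$ by Lemma \ref{reg1}, Lemma \ref{known}(a) and a covering give the assertion.

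To prove \eqref{far} for $G_1$, consider points $(t,y)$ with $2r\le|t|\le R_0$ and $|y|_\infty<r$. Put $m=(\rho^2+t^2\rho_t^2)^{1/2}$. Uniform concavity gives $\rho-t\rho_t\ge\rho(0,y)+ct^2$, and therefore
\[
c(r+t^2)\le m\le C|t| .
\]
If $\partial_y$ is any derivative in $y$, then in $\Omega$
\[
\partial_y\phi=b_0\phi+b_1t\,\partial_t\phi,\qquad b_0=s\rho\rho_y/m^2,\qquad b_1=t\rho_t\rho_y/m^2 .
\]
The operator $t\partial_t$ maps $\rho$ and $t\rho_t$ to $\mO(m)$. So $b_j$ and $t\partial_tb_j$ are $\mO(1/m)$, and their $y$-derivatives are $\mO(1/m^2)$. Since $w\in W^{1,1}$, we may differentiate under the integral and integrate by parts in $t$:
\[
\partial_yG_1=\int\phi\,\bigl[K\partial_yv-tb_1K\partial_tv+\bigl(b_0K-\partial_t(tb_1K)\bigr)\tilde v\bigr]dt,\qquad
\partial_1G_1=\int\phi\,\tilde v\,\partial_{x_1}K\,dt .
\]
Thus each component of $\nabla G_1$ is a sum of integrals $\int\phi YZ\,dt$. Here $Y$ is a first derivative of $v$ or equals $\tilde v/t$, so $|Y|\le C$, and
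\[
|Z|+r|\nabla_{x_1,y}Z|\le C|t|^{-2s}/m .
\]
As $\phi/m\le m^{s-1}\le Cr^{s-1}$ and $2s>1$, each integral is $\mO(r^{-s})$. This is the first bound in \eqref{far}.

Next let $(x_1,y)$ move by $k$ within $Q_r$. Since $|\nabla_ym|\le C$ and $m\ge cr$, the values of $m$ remain comparable. The change of $Z$ therefore contributes $\mO(|k|r^{-1-s})$. The product $\phi Y$ satisfies \eqref{hold}; for $Y=\tilde v/t$ this follows in the same way from $|\nabla_yY|\le C/|t|\le C/\rho$. So the change of $\phi Y$ contributes at most
\[
C|k|^\gamma r^{-1}\sup_y\int_{|t|\ge2r,\ \rho>0}\rho(t,y)^{s-\gamma}|t|^{-2s}\,dt .
\]
Between $0$ and an endpoint $t_*$ of the chord, concavity gives $\rho(t,y)\ge cr(1-t/t_*)$. As $0<\gamma-s<1$, the integral is at most $Cr^{s-\gamma}r^{1-2s}$. This proves the second bound in \eqref{far}.
\end{proof}

\section{Stability and convergence analysis}\label{sec:conv}
Let $A=L_h+D$ be the matrix of the fitted scheme. By \eqref{fitted}, its truncation error at $x\in\Omega_h$ is
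\begin{equation}\label{ident}
(Au-Lu)(x)=(L_h-L)\bigl(u-v(x)\phi\bigr)(x).
\end{equation}
The leading singularity of $u$ has been subtracted on the right.

\begin{lemma}\label{cons}
Let $u$ be as in Lemma \ref{reg1} and let $x\in\Omega_h$. Then
\[
|(Au-Lu)(x)|\le Ch^{1+s}(\rho(x)+h)^{-2s}\|g\|_* .
\]
Moreover, $|D(x)|\le Ch\rho(x)^{-1-2s}$ if $r(x)\ge h$.
\end{lemma}
\begin{proof}
We work on one coordinate line, with $x$ at $t=0$. Let $\ell=(-\partial_t^2)^s$ and let $\ell_h$ be its centered approximation. For $h\le1$,
\begin{equation}\label{LP}
\|(\ell_h-\ell)w\|_\infty\le Ch^\beta\|w\|_{C^{\beta+2s}(\IR)} .
\end{equation}
To see this, decompose $w$ into dyadic frequency blocks. For $|h\xi|\le\pi$ the symbol of $\ell_h-\ell$ is $h^2|\xi|^{2+2s}$ times a smooth function of $h\xi$, and $\|\ell_h\|_{\infty\to\infty}\le Ch^{-2s}$. So the block at frequency $2^j$ contributes at most $C\min\{1,h2^j\}^22^{-j\beta}\|w\|_{C^{\beta+2s}}$. Since $0<\beta<2$, summation gives \eqref{LP}.

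Let $\|g\|_*=1$, $r=r(x)$, $\lambda=\max\{r,h\}$, $\tilde v=v-v(x)$ and $w=\phi\tilde v$. Then $|w(t)|\le C(r+|t|)^s|t|$. Split $w=w_0+w_1$ with $w_0=\zeta_0(t/\lambda)w$.

\emph{The near part.} If $r\ge h$, then Lemma \ref{reg2} and the rescaled form of \eqref{LP} give
\[
|(\ell_h-\ell)w_0(0)|\le C(h/r)^\beta r^{1-s}\le Ch^{1+s}r^{-2s}.
\]
If $r<h$, then $|\ell_hw_0(0)|\le Ch^{1-s}$ by the bound on $w$. The same holds for $\ell w_0(0)$: use $|w''|\le Cr^{s-1}$ for $|t|<r$, and the bound on $w$ for $r\le|t|\le3h$.

\emph{The far part.} Put $K=C_\alpha(1-\zeta_0(t/\lambda))|t|^{-1-2s}$ and $F=wK$. By \eqref{weights},
\[
(\ell_h-\ell)w_1(0)=\int F-h\sum_jF(jh)+\mO(h^2\lambda^{-1-s}),
\]
and the last term is $\mO(h^{1+s}\lambda^{-2s})$. By the Euler--Maclaurin formula, the quadrature error is $-h\int(\{t/h\}-\frac12)F'(t)\,dt$. The periodic factor has mean zero, so $F'$ may be replaced by $F'-h^{-1}\int_0^hF'(\cdot+k)\,dk$. Writing $\Delta_kF=F(\cdot+k)-F$, it remains to show that
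\begin{equation}\label{mod}
\|\Delta_kF'\|_{L^1}\le Ch^s\lambda^{-2s},\qquad0<k<h .
\end{equation}

Extend $\tilde v$ by constants beyond the chord, and write
\[
F'=\phi'\,(\tilde vK)+(\phi v')\,K+\phi\,(\tilde vK').
\]
In the last two terms the first factor is bounded in $C^s(\IR)$, by \eqref{hold} with $\gamma=s$, and it is $\mO(|t|^s)$ for $|t|\ge\lambda$. The second factor vanishes for $|t|\le2\lambda$, is $\mO(|t|^{-1-2s})$, and has derivative $\mO(|t|^{-2-2s})$. These terms contribute at most $C(h^s\lambda^{-2s}+h\lambda^{-1-s})$, which is within \eqref{mod}.

For the first term, note that $\phi$ is $C^s$ and concave on the chord. Hence $\|\Delta_k\phi'\|_{L^1}\le Ch^s$ and $\int_{-R}^R|\phi'|\le CR^s$. Together with $|\tilde vK|\le C\lambda^{-2s}$ and $|(\tilde vK)'|\le C|t|^{-1-2s}$, this gives the same contribution. So \eqref{mod} holds, and \eqref{ident} yields the first assertion.

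For the second assertion, split $w=\phi$ in the same way. The near part contributes $C(h/r)^\beta r^{-s}$. The far part contributes $h\|(\phi K)'\|_{L^1}+Ch^2r^{-2-s}$. Both are $\mO(hr^{-1-s})$, and we divide by $\phi(x)$.
\end{proof}

The entries of $D$ need not be nonnegative, so we cannot argue by diagonal dominance as in \cite{HS}. We construct a barrier function instead. Put $\Pi=(\rho+h)^{-2s}$ on $\Omega_h$ and $\Pi=1/\eta$ on $E_h$.

\begin{lemma}\label{barrier}
For all small $h$ we have $D\ge-C\Pi$, and there is a grid function $\psi$ with $c\le\psi\le2$ and $A\psi\ge c\Pi$. Consequently $A$ and $I+\Delta tA$ have nonnegative inverses, for every $\Delta t>0$.
\end{lemma}
\begin{proof}
Let $\psi_0=\min\{1,\phi/(Jh)^s\}$, where $J\ge1/c_0$ is a large constant.

Suppose that $\rho(x)>Jh$. Then $\psi_0$ attains its maximum $1$ at $x$. By convexity, some coordinate ray from $x$ leaves $\Omega$ within distance $C\rho(x)$ and does not return. Hence $L_h\psi_0(x)\ge c\rho(x)^{-2s}$, with $c$ independent of $J$. Lemma \ref{cons} gives $|D(x)|\le CJ^{-1}\rho(x)^{-2s}$. We fix $J$ so large that $A\psi_0\ge c\Pi$ at these nodes.

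Suppose that $0<\rho(x)\le Jh$. Since $A\phi=L\phi$ on $\Omega_h$,
\[
(Jh)^sA\psi_0(x)=L\phi(x)+h^{-2s}\sum_i\kappa_i\sum_{j\ne0}|\omega_j|\bigl(\phi(x+jhe_i)-(Jh)^s\bigr)_+ .
\]
As $|\nabla\rho|\ge c$ near the boundary, for small $h$ there is a term with $|j|\le CJ$ and $\rho(x+jhe_i)\ge2Jh$. This term contributes at least $ch^{-s}$, while $L\phi$ is bounded by Lemma \ref{smooth}. So $A\psi_0(x)\ge ch^{-2s}$. The off-diagonal entries of $A$ are nonpositive, so its diagonal entry at $x$ is positive. Thus $D(x)\ge-Ch^{-2s}$.

We have shown that $A\psi_0\ge c\Pi$ and $A\mathbf 1\ge D\ge-C\Pi$ on $\Omega_h$. Hence $\psi=\psi_0+c_1$ satisfies $A\psi\ge c\Pi$ there, if $c_1>0$ is small. On $E_h$ we have $A\psi\ge c_1/\eta-Ch^{-2s}\ge c_1/(2\eta)$ for small $h$. The last assertion is the standard criterion for nonsingular M-matrices.
\end{proof}

\begin{theorem}\label{upper}
Let all orders equal $\alpha$. There is $h_0>0$ such that the fitted scheme has the following properties for $h\le h_0$.
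\begin{itemize}
\item[\rm(i)] Let $\|f\|_*<\infty$, for instance $f\in C^2(\bar\Omega)$, and let $u$ solve the steady problem. Then the solution of \eqref{steady} satisfies
\[
\max_{\mR_h}|U-u|\le Ch^{1+\alpha/2}\|f\|_* .
\]
\item[\rm(ii)] Let $f\in C^2(\IR\times\bar\Omega\times[0,T])$ with $|f_u|\le c_f$. Then \eqref{scheme} is stable in the maximum norm for every $\Delta t$. If the solution of \eqref{pde} belongs to $C^2([0,T];C^{\alpha/2}(\IR^d))$, then
\[
\max_k\max_{\mR_h}|U^k-u(\cdot,t_k)|\le C(\Delta t+h^{1+\alpha/2}).
\]
\end{itemize}
In both cases the exponent $1+\alpha/2$ is the best possible among the schemes of Theorem \ref{lower}.
\end{theorem}
\begin{proof}
Let $Lu=g$ in $\Omega$. On $E_h$, Lemma \ref{known}(b) gives $|Au|=|L_hu|\le Ch^{-s}\|g\|_\infty$, and $h^{-s}\le h^{1+s}/\eta$. With Lemmas \ref{cons} and \ref{barrier} we obtain
\begin{equation}\label{key}
|Au-1_\Omega g|\le Ch^{1+s}\|g\|_*\,A\psi\quad\text{on }\mR_h .
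\end{equation}
Since $A^{-1}\ge0$ and $\psi\le2$, this proves (i).

For (ii) we use the norm $\|U\|_\psi=\max|U|/\psi$, which is uniformly equivalent to the maximum norm. As $(I+\Delta tA)\psi\ge\psi$, one time step multiplies the distance between two discrete solutions by at most $1+c_f\Delta t$. This proves stability.

The functions $Lu=f-u_t$ and $Lu_t=f_uu_t+f_t-u_{tt}$ are bounded in $C^s(\bar\Omega)$, uniformly in time. By Lemma \ref{reg1}, $\|u\|_*$ and $\|u_t\|_*$ are bounded. By the chain rule, so is $\|f(u,\cdot,t)\|_*$. Hence $\|Lu\|_*\le C$, and \eqref{key} applies at every time level. The error $e^k=U^k-u(\cdot,t_k)$ therefore satisfies
\[
|(I+\Delta tA)e^k|\le\bigl((1+c_f\Delta t)\|e^{k-1}\|_\psi+C\Delta t^2\bigr)\psi+Ch^{1+s}\Delta t\,A\psi .
\]
Comparison with a multiple of $\psi$ gives
\[
\|e^k\|_\psi\le\max\bigl\{(1+c_f\Delta t)\|e^{k-1}\|_\psi+C\Delta t^2,\ Ch^{1+s}\bigr\}.
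\]
As $e^0=0$, induction yields $\|e^k\|_\psi\le Ce^{c_fT}(h^{1+s}+T\Delta t)$.

Finally, the three problems of Theorem \ref{lower} with $N\ge2$ satisfy the hypotheses of (i) and (ii). This proves optimality.
\end{proof}

\begin{remark}
The hypothesis on $u$ in (ii) allows the boundary singularity. It holds, for example, if $u_0=0$ and $f=f(x,t)$ is smooth with $f=f_t=f_{tt}=0$ at $t=0$. Duhamel's formula then gives $u\in C^3([0,T];L^\infty)$, and Lemma \ref{known}(b) applies to $Lu=f-u_t$ and its first two time derivatives.
\end{remark}

\section{Implementation}\label{sec:impl}
The matrix $M=I+\Delta tA$ is symmetric and Toeplitz-plus-diagonal. With $n$ unknowns it needs $\mO(n)$ storage, and a product with a vector costs $\mO(n\log n)$ operations. Forming $D$ takes one product $L_h\phi$ and the nodal values of the smooth function $L\phi$. For an ellipsoid, such as the test domain of \cite{HS}, this function is constant. Indeed, $S1=\Gamma(1+\alpha)$ in the proof of Lemma \ref{smooth}, so $\rho=1-\sum_ix_i^2/a_i^2$ gives
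\[
D=\frac{\Gamma(1+\alpha)\sum_i\kappa_ia_i^{-\alpha}-L_h\phi}{\phi}\quad\text{on }\Omega_h .
\]

The spectral equivalence proved in \cite{HS} also survives, with a different lower constant. Let $\tau(L_h)$ be obtained by replacing each one-dimensional Toeplitz factor by its natural $\tau$ matrix. Then $\frac12\tau(L_h)\le L_h\le\frac32\tau(L_h)$ as quadratic forms by \cite[Section 4]{HLNS}. The proof there uses only $\omega_1<\omega_2<\dots<0$ and the positivity of the partial sums $\omega_0+2\sum_{j=1}^k\omega_j$, and both hold for \eqref{weights}. Let $D_\pm=\max\{\pm D,0\}$.

\begin{corollary}
For $h\le h_0$ the matrix $M$ is positive definite. With $P=I+\Delta t(\tau(L_h)+D_+)$, the eigenvalues of $P^{-1}M$ lie in $[c,3/2]$.
\end{corollary}
\begin{proof}
For every grid function $U$, Lemma \ref{barrier} gives
\[
U^\top AU=\sum_x\frac{(A\psi)_x}{\psi_x}U_x^2+\frac12\sum_{x\ne x'}|A_{xx'}|\psi_x\psi_{x'}\Bigl(\frac{U_x}{\psi_x}-\frac{U_{x'}}{\psi_{x'}}\Bigr)^2\ge c\sum_x\Pi_xU_x^2 .
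\]
Since $D_-\le C\Pi$, we have $A\le L_h+D_+=A+D_-\le CA$. The bounds for $\tau(L_h)$ complete the proof.
\end{proof}
As in \cite{HS}, the matrix $P$ is not diagonalized by the sine transform. We do not analyse approximations of its inverse.

\section{Concluding remarks}\label{sec:end}
In smooth uniformly convex domains, the Toeplitz-plus-diagonal schemes of Theorem \ref{lower} have maximum-norm order at most $1+\alpha/2$. If the diagonal vanishes in the domain, the order is at most $\alpha/2$. For equal fractional orders, the diagonal \eqref{fitted} attains the order $1+\alpha/2$ at the same cost per matrix-vector product. The results are analytical, and no numerical experiments are reported.

For unequal orders we have proved only the lower bounds. We do not expect them to be sharp in that case, because solutions should be more singular where the normal points along an axis of lower order. The optimal order for unequal orders, and the effect of corners, are not determined here.

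\end{document}
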